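# Curse of Dimensionality in Indexes Built by Shallow Circuits or from Few Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the curse of dimensionality conjecture for exact nearest neighbour search for all indexes whose memory is computed from the dataset by a Boolean circuit of small depth. The search may be adaptive and randomized, may err, and pays only for the memory cells it reads. No complexity assumption is used.

The $n$ data points and the query are uniform in the Hamming cube, whose dimension $d$ is superlogarithmic and subpolynomial in $n$. Suppose that cells hold $n^{o(1)}$ bits and are computed by an AND/OR/NOT circuit of constant depth and size $2^{n^{o(1)}}$, or of polynomial size and depth $o(\log n/\log\log n)$. With $2^{o(d)}$ cells, any constant success probability requires $n^{1-o(1)}$ reads. With $2^{Rd}$ cells, $0<R<1$, the optimal number of reads is $n^{\delta/(1-\delta)+o(1)}$, where $\delta<1/2$ has binary entropy $1-R$.

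We also treat indexes of arbitrary design that access points only through distances, counting only distance computations. If the construction uses $o(nd/\log d)$ of them, a query needs $n^{1-o(1)}$. This threshold has the right order.

## I. Introduction

Volnyansky and Pestov [VP09] showed that pivot tables with $o(n/d)$ pivots degenerate to a linear scan on random high-dimensional data. Pestov [Pes13] later obtained polynomial lower bounds for metric trees. Both works were motivated by the *curse of dimensionality conjecture* [Ind04], which predicts that no index of polynomial size answers exact nearest neighbour queries in time polynomial in the dimension.

These arguments depend on how the search proceeds: a point is discarded only when a Lipschitz function certifies that it is far from the query. They say nothing about a search that walks on a neighbourhood graph, draws statistical conclusions from stored distances, or accepts occasional errors.

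Here the search is left unrestricted, and the restriction is placed on how the index is *built*. We keep the setting of [VP09], with independent random data and query and with $\omega(\log n)\le d\le n^{o(1)}$. We work in the Hamming cube, for which the conjecture is stated. There are three results, all proved in Section VIII.

1. **Shallow construction.** Let the memory be computed by a shallow circuit, as in the abstract (Definition IV.1). With storage $2^{o(d)}$, a query must read $n^{1-o(1)}$ cells. For storage $2^{Rd}$ we find the exact exponent of the query time. The class includes pivot tables, the full distance matrix, and $k$-nearest neighbour graphs with $k=n^{o(1)}$.

2. **Construction from few distances.** Count only distance computations, as in [VP09]. Every index built with $o(nd/\log d)$ of them needs $n^{1-o(1)}$ per query, however sequential its construction is. With $O(nd/\log d)$ of them, $O(d/\log d)$ per query suffice.

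3. **Approximate search.** The time–space lower bound of [ALRW17], proved there for data-independent lists of points, holds for all shallow indexes with any number of adaptive reads.

In [VP09], the dependence of the index on the data is controlled by VC dimension. We use another tool of learning theory, stability under resampling of one point [BE02]. Resampling shows that successful searches are covered by products of a set of queries with a set of points (Section VII). Concentration of measure shows that such a cover must be expensive (Section VI).

For indexes with arbitrary preprocessing, the conjecture remains open.

## II. Datasets, indexes, and costs

Let $\Sigma^d=\{-1,1\}^d$ carry the uniform measure $\mu$ and the normalized Hamming distance
$$\rho(x,y)=\tfrac12\big(1-\langle x,y\rangle/d\big).$$
The dataset $X=(x_1,\dots,x_n)$ and the query $q$ consist of independent samples from $\mu$. We write $X_{-i}$ for the dataset without $x_i$, and $X^{i\leftarrow y}$ for the dataset with $x_i$ replaced by $y$.

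Limits are taken as $n\to\infty$ along any infinite set of integers, and always $d=\omega(\log n)$. The condition $d=n^{o(1)}$ is stated where it is needed. We write $\log$ for the binary logarithm. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

We use the cell-probe model [Yao81], with one component that can be read for free.

**Definition II.1.** An *index* consists of the following.

- A *header* $U$. This is a finitely valued random variable which may depend on $X$ and contains all random seeds. The pair $(U,X)$ is independent of $q$.
- A table of $m$ *cells*, with contents $Y_c(U,X)$ for $1\le c\le m$.
- A *search algorithm*. It receives $U$ and $q$, reads cells one at a time, and outputs a label in $\{1,\dots,n\}$. Each step is an arbitrary function of everything seen so far.

The *recall* is the probability that the output labels a nearest neighbour of $q$.

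Lower bounds for constant recall apply in particular to indexes that succeed with constant probability on every input.

## III. The curse of dimensionality

In the form considered in [VP09], the conjecture says that when $d=\omega(\log n)$ and $d=n^{o(1)}$, exact search in time $d^{O(1)}$ requires storage $n^{\omega(1)}$.

The known cell-probe lower bounds for unrestricted indexes are at most linear in $d$ [BR02, PT09]. Almost linear bounds in $n$ are known for worst-case data under versions of the Strong Exponential Time Hypothesis [Rub18, GGKS26].

At the two extremes are the linear scan and the table of all $2^d$ answers. To describe what lies between them, let $H_2$ be the binary entropy in bits. For $0\le R<1$, define $\delta\in(0,1/2]$ by $H_2(\delta)=1-R$, and put
$$r=r(R)=1-2\delta,\qquad \tau=\tau(R)=\frac{\delta}{1-\delta}=\frac{1-r}{1+r}.$$
The function $\tau$ decreases continuously from $\tau(0)=1$ towards $0$.

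We will also use the function
$$\varphi(v)=\frac{1+v}{2}\ln(1+v)+\frac{1-v}{2}\ln(1-v)=\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}.$$
A random sign with mean $v$ has entropy $\ln2-\varphi(v)$, so $\varphi(r)=R\ln 2$. The series shows that $\varphi(v)$ is an increasing convex function of $v^2$.

## IV. Two ways of building an index

**Definition IV.1.** An index is *built in depth $h$ and size $M$, with $w$-bit cells*, if the following hold.

- The header consists of a seed independent of $X$ and a training sample $x_1,\dots,x_{n_0}$, where $n_0=o(n)$.
- For each value of the header, the $mw$ bits of the table are computed from the remaining points by a circuit of depth at most $h$ and size at most $M$. The gates are NOT and unbounded fan-in AND and OR.

We take $h\ge1$ and $M\ge\max(n,mw)$. The index is *shallow* if $w(\log M)^{h+1}=n^{o(1)}$.

The circuit may depend on the header in any way. Thus pivots, centroids or hash functions may be learned from the training sample at unlimited expense.

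**Example IV.2.** Let $d,k=n^{o(1)}$. The following operations have circuits of constant depth and size $2^{n^{o(1)}}$, and so does any composition of a bounded number of rounds of them:

- any function of $k$ points, by its disjunctive normal form;
- selecting the $k$ best of polynomially many items under a given comparison, by trying all $k$-tuples.

Hence pivot tables and the distance matrix of AESA [Vid86] are shallow. So are $k$-nearest neighbour graphs, with or without local pruning of the lists, and hash tables with polynomially many buckets of capacity $k$.

The table of all $2^d$ answers is shallow too. Our lower bounds therefore do not come from any inability of the circuit to find nearest neighbours.

**Definition IV.3.** A *distance-based index* is a randomized algorithm that learns about the data only by asking for distances. Each question concerns two points. Each of these is a data point given by its label, an explicitly named point of $\Sigma^d$, or the query once it has arrived. The algorithm asks at most $N$ questions before the query arrives and at most $t$ afterwards. Memory and all other computation are free.

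This is the cost model of [VP09], with arbitrary inference allowed in place of the triangle inequality. It includes metric trees and graphs grown by successive insertions, such as HNSW [MY20].

## V. Radius of queries

We use Kolmogorov's exponential bounds [Sto74, Theorem 5.2.2] in the following form. Let $S$ be a sum of independent centred variables, each bounded by $2$ in absolute value, with total variance $\sigma^2$. Then
$$\Pr[S\ge u\sigma]=e^{-(1+o(1))u^2/2}\qquad\text{as }u\to\infty,\ u/\sigma\to0.\tag{1}$$
Put $z_*=\sqrt{2d\ln n}$, and note that $z_*=o(d)$.

**Lemma V.1.** *For each fixed $K\ge1$ there is $z=(1+o(1))z_*$ such that, for large $n$ and every $q$,*
$$K/n\le\mu\{y:\langle q,y\rangle\ge z\}\le 3K/n.$$
*In particular, $\max_i\langle q,x_i\rangle\ge z$ with probability at least $1-e^{-K}$.*

*Proof.* Take the largest attainable $z$ for which the left inequality holds. By (1), $z=(1+o(1))z_*$. The set $\{y:\langle q,y\rangle\ge z+2\}$ has measure less than $K/n$. The ratio of the probabilities of the values $z$ and $z+2$ is $(d+z+2)/(d-z)$, which is at most $2$ for large $n$. This gives the right inequality. The last claim follows from $(1-K/n)^n\le e^{-K}$. ∎

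## VI. Concentration of measure

For $0<\eta<1$ and $\lambda=\operatorname{artanh}\eta$, define
$$L_\eta(q,y)=\prod_{j=1}^d(1+\eta q_jy_j)=\frac{e^{\lambda\langle q,y\rangle}}{\cosh^d\lambda},\qquad T_\eta f(y)=\mathrm E_{q\sim\mu}\big[f(q)L_\eta(q,y)\big].$$
Thus $L_\eta$ is the density of a pair of points with correlation $\eta$ in each coordinate, and $T_\eta$ is the noise operator.

The first lemma is a moment version of Mrs. Gerber's lemma [WZ73] for vanishing correlation. Related refinements of hypercontractivity appear in [PS19].

**Lemma VI.1.** *Fix $p>1$ and $0<R<1$, and let $\eta\to0$. If $f\ge0$, $\mathrm E_\mu f=1$ and $f\le2^{(R+o(1))d}$, then*
$$\ln\mathrm E_\mu(T_\eta f)^p\le\big(p(p-1)r^2+o(1)\big)\,\frac{\eta^2d}{2},$$
*uniformly over all $f$ obeying the given bound.*

*Proof.* Put $g=T_\eta f$ and $\Theta=\mathrm E_\mu g^p$. Define two probability laws on pairs:
$$P(q,y)=\mu(q)\mu(y)f(q)L_\eta(q,y),\qquad Q(q,y)=P(q,y)\,g(y)^{p-1}/\Theta.$$
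The $y$-marginal $Q_y$ has density $g^p/\Theta$. All expectations and entropies below are under $Q$. We have
$$\mathrm{KL}(Q_y\|\mu)=p\,\mathrm E\ln g-\ln\Theta,\qquad \mathrm{KL}(Q\|P)=(p-1)\,\mathrm E\ln g-\ln\Theta,$$
and therefore
$$\ln\Theta=(p-1)\,\mathrm{KL}(Q_y\|\mu)-p\,\mathrm{KL}(Q\|P).\tag{2}$$

Let $\kappa(u,v)$ be the divergence of a random sign with mean $u$ from one with mean $v$. Put $u_j=\mathrm E[y_j\mid y_{<j}]$ and $v_j=\mathrm E[q_j\mid y_{<j}]$. The chain rule gives
$$\mathrm{KL}(Q_y\|\mu)=\sum_j\mathrm E\,\kappa(u_j,0).$$
The chain rule and joint convexity of $\kappa$ give
$$\mathrm{KL}(Q\|P)\ge\sum_j\mathrm E\,\kappa\big(\mathrm E[y_j\mid q,y_{<j}],\,\eta q_j\big)\ge\sum_j\mathrm E\,\kappa(u_j,\eta v_j).$$
If $\xi$ is a random sign with mean $u$, the Gibbs variational inequality yields
$$(p-1)\kappa(u,0)-p\,\kappa(u,v)=p\,\mathrm E_\xi\ln(1+v\xi)-\kappa(u,0)\le\ln\frac{(1+v)^p+(1-v)^p}{2}.$$
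The right side is $p(p-1)v^2/2+O(v^4)$. Substituting in (2),
$$\ln\Theta\le\frac{p(p-1)\eta^2}{2}\sum_j\mathrm Ev_j^2+O(\eta^4d).\tag{3}$$

Given $y$, the density of $q$ with respect to $\mu$ is
$$\frac{f(q)L_\eta(q,y)}{g(y)}\le\|f\|_\infty\Big(\frac{1+\eta}{1-\eta}\Big)^d\le2^{(R+o(1))d}.$$
Since $H(q\mid y)\le\sum_jH(q_j\mid y_{<j})$, it follows that
$$\sum_j\mathrm E\varphi(v_j)\le d\ln2-H(q\mid y)\le(\varphi(r)+o(1))\,d.$$
Jensen's inequality in the variable $v^2$ now gives $\sum_j\mathrm Ev_j^2\le(r^2+o(1))d$. Insert this in (3). ∎

Markov's inequality would turn Lemma VI.1 into a pointwise bound outside a polynomially small set. The header may carry much information about each point, so we need an exponentially small exceptional set.

We obtain it from concentration in the cube [MS86]. If $\mu(A)\ge1/2$, the points at distance at least $\theta$ from $A$ have measure at most $2e^{-\theta^2d}$.

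**Lemma VI.2.** *Fix $p>1$, $0<R<1$ and $a,\zeta>0$, and let $\eta=a\sqrt{2\ln n/d}$. Let $(F_c)$ be a finite family of positive functions on $\Sigma^d$, with means $\bar F_c$. Suppose that*
$$\sum_cF_c\le n+2,\qquad f_c:=F_c/\bar F_c\le2^{(R+o(1))d},\qquad V\ge\max\Big(1,\sum_c\bar F_c\Big).$$
*Then there is $\gamma>0$, depending only on the fixed parameters, such that for large $n$*
$$G(y):=\sum_c\bar F_c\,\big(T_\eta f_c(y)\big)^p\le V\,n^{p(p-1)a^2r^2+\zeta}$$
*outside a set $Z$ with $\mu(Z)\le e^{-\gamma d}$.*

*Proof.* Extend $G$ to $\mathbb R^d$ by the exponential formula for $L_\eta$. Sums and positive powers of log-convex functions are log-convex, so $\Phi=\ln(1+G)$ is convex. By Jensen's inequality,
$$G(y)\le\sum_c\mathrm E_q\big[F_c(q)e^{p\lambda\langle q,y\rangle}\big]\le(n+2)\,e^{p^2\lambda^2\|y\|_2^2/2}.$$
As $\lambda^2d=O(\ln n)$, there is a constant $C_1$ with $0\le\Phi\le C_1\ln n$ on the Euclidean ball of radius $2\sqrt d$.

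Take $y,y'\in\Sigma^d$ and prolong the segment joining them by $\sqrt d$ in either direction. It stays in this ball, so convexity gives
$$|\Phi(y)-\Phi(y')|\le C_1\ln n\,\frac{\|y-y'\|_2}{\sqrt d}=2C_1\sqrt{\rho(y,y')}\,\ln n.$$

The set $A=\{y\in\Sigma^d:G(y)\le2\mathrm E_\mu G\}$ has measure at least $1/2$. Choose $\theta$ with $2C_1\sqrt\theta=\zeta/2$, and let $Z$ consist of the points at distance at least $\theta$ from $A$. Then $\mu(Z)\le2e^{-\theta^2d}$, and outside $Z$,
$$1+G\le n^{\zeta/2}(1+2\mathrm E_\mu G).$$
Finally, $\mathrm E_\mu G\le Vn^{p(p-1)a^2r^2+o(1)}$ by Lemma VI.1. ∎

## VII. Resampling a data point

Consider an arbitrary index. Let $\mu_i$ be the conditional law of $x_i$ given $(U,X_{-i})$. If we draw $(U,X)$ and then $y\sim\mu_i$, then
$$(U,X^{i\leftarrow y})\ \text{has the same law as}\ (U,X).\tag{4}$$
For given $(U,X)$, define
$$A_c=\{q:\text{the search for }q\text{ reads cell }c\},$$
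$$B_{c,i}=\{y\in\operatorname{supp}\mu_i:\ Y_c(U,X^{i\leftarrow y})\ne Y_c(U,X)\}.$$

**Definition VII.1.** The *sensitivity* of cell $c$, the *weighted cost* of the search, and the *leakage* of the header are
$$s_c=\sum_i\mu_i(B_{c,i}),\qquad W=\mathrm E\sum_c\mu(A_c)(1+s_c),\qquad \ell=\sum_iI(x_i;U\mid X_{-i}).$$

The points are independent, so $\ell=\sum_i\mathrm E\,\mathrm{KL}(\mu_i\|\mu)$. This quantity is used as a measure of stability of learning algorithms in [RRTWX16].

It is convenient to adjoin $n$ formal *answer cells*. For the $i$-th of them, $A_c$ is the set of queries with output $i$. We set $B_{c,i}=\Sigma^d$ and $B_{c,j}=\emptyset$ for $j\ne i$. Answer cells have sensitivity $1$, and adjoining them increases $W$ by $2$.

**Lemma VII.2.** *Let $y\in\operatorname{supp}\mu_i$. If the search for $q$ on $(U,X^{i\leftarrow y})$ outputs $i$, then $(q,y)\in A_c\times B_{c,i}$ for some cell $c$, possibly an answer cell.*

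*Proof.* Consider the search for $q$ on $(U,X)$. If it reads a cell whose content changes when $x_i$ is replaced by $y$, take that cell. Otherwise the two searches agree step by step. Both then output $i$, and we take the $i$-th answer cell. ∎

The sets $A_c$ depend on the whole dataset, but not on $y$. This is why adaptivity causes no difficulty below.

**Proposition VII.3.** *Fix $0\le R<1$ and $\varepsilon>0$. If*
$$m\le2^{(R+o(1))d},\qquad \ell=o(nd),\qquad W\le n^{\tau(R)-\varepsilon},$$
*then the recall tends to $0$.*

*Proof.* By increasing $R$ slightly and decreasing $\varepsilon$, we may assume $R>0$ and $\varepsilon<\tau$. Stop the search with an arbitrary output if it attempts more than $n$ reads. This changes the recall by at most $W/n=o(1)$ and does not increase $W$.

Set
$$a=\frac1{1+r},\qquad p=\frac{1+r}{r},\qquad \eta=a\sqrt{\frac{2\ln n}{d}},\qquad\zeta=\frac\varepsilon2.$$
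Then $ar=1/p=1-a$ and $\tau=2a-1$. Fix $K\ge1$ and take $z$ from Lemma V.1. We have $\lambda z=(2a+o(1))\ln n$ and $d\ln\cosh\lambda=(a^2+o(1))\ln n$, so
$$\mathbf 1[\langle q,y\rangle\ge z]\le n^{a^2-2a+o(1)}L_\eta(q,y).\tag{5}$$

Adjoin the answer cells and write $m'=m+n$. For given $(U,X)$, put
$$F_c=\mathbf 1_{A_c}+\frac1{m'n},\qquad V=\sum_c\bar F_c(1+s_c).$$
Then $V\ge1$, and $\mathrm EV\le W+4$ because $s_c\le n$. Also
$$\sum_cF_c\le n+2,\qquad F_c/\bar F_c\le2m'n\le2^{(R+o(1))d}.$$
Let $Z=Z(U,X)$ be the exceptional set of Lemma VI.2.

By Lemma V.1 and (4), the recall is at most
$$e^{-K}+\sum_i\Pr\big[\langle q,y\rangle\ge z\ \text{and the search on }(U,X^{i\leftarrow y})\text{ outputs }i\big].\tag{6}$$
In the $i$-th term $y\sim\mu_i$, and $q$ is independent of $(U,X,y)$. We split each term according to whether $y\in Z$.

*Points in $Z$.* Data processing gives
$$\mathrm{KL}(\mu_i\|\mu)\ge\mu_i(Z)\,\gamma d-\ln2.$$
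These points therefore contribute at most
$$\frac{3K}{n}\sum_i\mathrm E\mu_i(Z)\le\frac{3K(\ell+n\ln2)}{\gamma nd}=o(1).$$

*Points outside $Z$.* Apply Lemma VII.2 and (5), and average over $q$. The contribution is at most $n^{a^2-2a+o(1)}\,\mathrm E\Psi$, where
$$\Psi=\sum_i\mathrm E_{y\sim\mu_i}\Big[\mathbf 1[y\notin Z]\sum_c\bar F_c\,T_\eta f_c(y)\,\mathbf 1_{B_{c,i}}(y)\Big].$$
By Hölder's inequality, the sum over $c$ is at most
$$G(y)^{1/p}\Big(\sum_c\bar F_c\mathbf 1_{B_{c,i}}(y)\Big)^{1-1/p}.$$
Averaged over a uniform $i$ and $y\sim\mu_i$, the expression in parentheses has mean $\sum_c\bar F_cs_c/n\le V/n$. Lemma VI.2 and Jensen's inequality give
$$\Psi\le\big(Vn^{p(p-1)a^2r^2+\zeta}\big)^{1/p}\cdot n\,(V/n)^{1-1/p}\le Vn^{1-a^2+\zeta}.$$
The last step uses $(p-1)a^2r^2+1/p=2/p-1/p^2=1-a^2$. The contribution is thus at most
$$(W+4)\,n^{1-2a+\zeta+o(1)}=(W+4)\,n^{-\tau+\varepsilon/2+o(1)}=o(1).$$

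Hence (6) is $e^{-K}+o(1)$, and $K$ was arbitrary. ∎

We next bound the sensitivity of cells computed by circuits. Small-depth circuits have low *average* sensitivity [LMN93]. This is not enough, because an adaptive search could seek out the few cells that happen to be sensitive on the given dataset. We need a tail bound that survives a union over all cells.

Moments of the sensitivity to single bits are studied in [GSTW16]. The following argument handles the resampling of entire points.

**Lemma VII.4.** *Let $f$ be a $\{-1,1\}$-valued function of a tuple $X$ of independent uniform points of $\Sigma^d$. Suppose that for some $D\ge1$ its Fourier coefficients, as a function of the bits of $X$, satisfy*
$$\sum_{|S|\ge j}\hat f(S)^2\le2e^{-j/D}\qquad\text{for all }j\ge0.\tag{7}$$
*Put $s(X)=\sum_i\Pr_{y\sim\mu}[f(X^{i\leftarrow y})\ne f(X)]$. Then for every integer $k\ge2$,*
$$\Pr[s(X)>8Dk^2]\le2^{1-k}.$$

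*Proof.* Obtain $X'$ from $X$ by resampling each point independently with probability $\theta$. Let $j(S)\le|S|$ be the number of points having a bit in $S$. Then
$$u(\theta):=\mathrm E[f(X')\mid X]=\sum_S(1-\theta)^{j(S)}\hat f(S)\chi_S(X).$$
This polynomial satisfies $|u|\le1$ on $[0,1]$, and $|u'(0)|=2s(X)$. By Parseval's identity and integration of (7), for $0\le\theta\le1$,
$$\mathrm E\,|u^{(k)}(\theta)|^2\le\sum_S|S|^{2k}\hat f(S)^2\le2\,(2k)!\,D^{2k}\le2\,(k!)^2(2D)^{2k}.$$

Let $\theta_0=1/(4D)$, and let $\tilde u$ be the Taylor polynomial of $u$ at $0$ of order $k-1$. On $[0,\theta_0]$,
$$|u-\tilde u|\le\Delta:=\int_0^{\theta_0}\frac{(\theta_0-\theta)^{k-1}}{(k-1)!}\,|u^{(k)}(\theta)|\,d\theta.$$
We have $\mathrm E\Delta\le\sqrt2\,(2D\theta_0)^k\le2^{1-k}$. So with probability at least $1-2^{1-k}$ we have $\Delta\le1$, and then $|\tilde u|\le2$ on $[0,\theta_0]$.

The Markov brothers' inequality states that a polynomial of degree at most $k$, bounded by $1$ on an interval of length $\theta_0$, has derivative bounded by $2k^2/\theta_0$ there. On the event above it gives $2s(X)=|\tilde u'(0)|\le16Dk^2$. ∎

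Tal [Tal17] proved that a circuit of depth $h$ and size $M$ satisfies (7) with $D=(C_0\log M)^{h-1}$, for an absolute constant $C_0$.

**Lemma VII.5.** *Let an index be built in depth $h$ and size $M$, with $w$-bit cells. Then $\ell=o(nd)$. Moreover, for an absolute constant $C_2$, with probability at least $1-n^{-2}$ all cells satisfy*
$$s_c\le w\,(C_2\log M)^{h+1}.$$

*Proof.* The law $\mu_i$ is a point mass for $i\le n_0$ and equals $\mu$ otherwise. Thus $\ell=n_0d\ln2$, and the training points contribute nothing to $s_c$.

Condition on the header. Apply Tal's theorem and Lemma VII.4, with $k=\lceil3\log M\rceil+1$, to each of the at most $M$ bits of the table. The total failure probability is at most $M^{-2}\le n^{-2}$. The sensitivity of a cell is at most the sum of the sensitivities of its bits, hence at most $8wDk^2$. ∎

## VIII. Main results

**Theorem VIII.1.** *Let $d=\omega(\log n)$, let the data and the query be independent and uniform in $\Sigma^d$, and fix $0\le R<1$.*

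*(a) Suppose an index with $m\le2^{(R+o(1))d}$ cells of $w$ bits is built in depth $h$ and size $M$. If it reads at most $t$ cells per query and has recall bounded away from $0$, then*
$$t\cdot w\,(C\log M)^{h+1}\ge n^{\tau(R)-o(1)},$$
*where $C$ is an absolute constant. In particular, a shallow index needs $t\ge n^{\tau(R)-o(1)}$, and a shallow index with $2^{o(d)}$ cells needs $t\ge n^{1-o(1)}$.*

*(b) If $d=n^{o(1)}$ and $R>0$, then for every $\varepsilon>0$ there is a shallow index with at most $2^{Rd}$ cells, at most $\lceil n^{\tau(R)+\varepsilon}\rceil$ reads per query, and recall tending to $1$.*

*Proof.* (a) By Lemma VII.5 and the trivial bound $s_c\le n$,
$$W\le t\big(1+w(C_2\log M)^{h+1}+n\cdot n^{-2}\big)\le t\,w\,(C\log M)^{h+1}.$$
If the right side were at most $n^{\tau-\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$, Proposition VII.3 would force the recall to $0$ along those $n$.

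(b) The construction is in the spirit of the random query perturbations of [Pan06] and the filters of [ALRW17]. Choose $m=\lfloor2^{Rd}\rfloor$ independent uniform pivots as part of the seed. The cell of a pivot stores the label and coordinates of its nearest data point, with ties resolved by the lowest label.

For fixed pivots, comparing two data points is a function of $2d$ bits. The table therefore has a circuit of constant depth and size $2^{O(d)}$, and the index is shallow.

Choose $0<r'<r$ and $0<\zeta<1$ such that
$$\frac{\big(1+\zeta-r'(1-\zeta)\big)^2}{1-r'^2}<\tau+\frac\varepsilon2.\tag{8}$$
This is possible because the left side equals $\tau$ at $r'=r$, $\zeta=0$. Put
$$\Lambda=e^{d(\varphi(r')+\varphi(r))/2},\qquad t=\lceil n^{\tau+\varepsilon}\rceil.$$
Given $q$, accept each pivot $\pi$ independently with probability $L_{r'}(q,\pi)/\Lambda$ if this number is at most $1$, and reject it otherwise. Read the cells of the first $t$ accepted pivots, and return the point closest to $q$ among those read.

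Let $\nu_q$ be the law with density $L_{r'}(q,\cdot)$. Under $\nu_q$, the variable $\ln L_{r'}$ is a sum of $d$ independent bounded terms, each of mean $\varphi(r')$. Hence $\nu_q(L_{r'}>\Lambda)=e^{-\Omega(d)}$.

The accepted pivots are independent samples from $\nu_q$ conditioned on $L_{r'}\le\Lambda$. Their number is binomial with mean $(1-o(1))m/\Lambda=e^{\Omega(d)}$, whereas $t=e^{o(d)}$. At a total variation cost of $o(1)$, we may therefore treat the pivots used as $t$ independent samples from $\nu_q$, independent of $X$.

Let $x$ be the nearest neighbour of $q$ with the lowest label. By Lemma V.1, $\langle q,x\rangle\ge(1-\zeta)z_*$ with probability $1-o(1)$. Condition on such $q$ and $x$, and on the label of $x$.

For $\pi\sim\nu_q$, the sum $\langle\pi,x\rangle$ has independent terms, mean $r'\langle q,x\rangle$, and variance $(1-r'^2)d$. By (1) and (8), for large $n$,
$$\Pr\big[\langle\pi,x\rangle\ge(1+\zeta)z_*\big]\ge n^{-\tau-\varepsilon/2}.$$
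With probability $1-o(1)$, one of the $t$ pivots satisfies this inequality. Let $\pi$ be the first.

Each of the other data points is conditionally independent of $\pi$, and has the law $\mu$ conditioned on a set of measure at least $1/2$. By Hoeffding's inequality, the probability that any of them has inner product at least $(1+\zeta)z_*$ with $\pi$ is at most $2n^{1-(1+\zeta)^2}=o(1)$. So with probability $1-o(1)$ the cell of $\pi$ contains $x$. ∎

For polynomial size $M$ and depth $h\le(1-\varepsilon)\log n/\log\log n$, part (a) still gives $tw\ge n^{\varepsilon-o(1)}$. This is superpolynomial in $d$ when $d=n^{o(1)}$, so the conjecture holds throughout this range of depths. At depth $(1+o(1))\log n/\log\log n$, polynomial-size circuits can compute the parity of $n$ bits, and the sensitivity argument ends.

The conjecture also holds if the construction receives a short summary of the whole dataset, computed by any means.

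**Corollary VIII.2.** *Let $\omega(\log n)\le d\le n^{o(1)}$. Consider an index with $2^{o(d)}$ cells of $n^{o(1)}$ bits, built in constant depth and size $2^{n^{o(1)}}$. Allow the circuit and the search algorithm to depend also on $g=n^{o(1)}$ advice bits, which are arbitrary functions of $(U,X)$. If the search reads $t=n^{o(1)}$ cells, the recall tends to $0$.*

*Proof.* We let a larger circuit find the advice. Add $k=(g+1)\lceil\log n\rceil$ uniform test queries to the seed. For each value of the original pair $(U,X)$, Hoeffding's inequality shows that with probability $1-o(1)$ these estimate the success probabilities of all $2^g$ advice strings to within $o(1)$.

The new circuit builds all $2^g$ tables. For each table and test query, it decides whether the search succeeds. This is a disjunction over at most $2^{tw}$ possible runs. Each term checks at most $tw$ table bits, and checks that a specified point is nearest to the test query.

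The circuit then selects the first advice string with the most successes. Each pairwise comparison is a function of $2k$ bits. It outputs the selected table, with the advice string in one extra cell.

The depth is constant and the size is $2^{n^{o(1)}}$. The new index is shallow, reads $t+1$ cells, and loses only $o(1)$ in recall. Apply Theorem VIII.1(a). ∎

We now return to the cost model of [VP09].

**Theorem VIII.3.** *Let $d=\omega(\log n)$, and let the data and the query be independent and uniform in $\Sigma^d$.*

*(a) A distance-based index with $N=o(nd/\log d)$ and recall bounded away from $0$ has $t\ge n^{1-o(1)}$.*

*(b) There is a distance-based index with $N=O(nd/\log d)$, $t=O(d/\log d)$, and recall $1$.*

*Proof.* (a) Let the header consist of the seed and the transcript of the construction. Let $N_i$ count the questions in this transcript that involve $x_i$, so $\sum_iN_i\le2N$.

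Given the seed and $X_{-i}$, the transcript is determined by the successive answers to these $N_i$ questions. The possible answer sequences form a prefix-free code over $d+1$ symbols. Therefore
$$I(x_i;U\mid X_{-i})\le\mathrm EN_i\cdot\ln(d+1),\qquad \ell\le2N\ln(d+1)=o(nd).$$

Take $n$ cells, with $Y_i=x_i$. Each has sensitivity at most $1$. A search that knows $U$ and $q$ can answer any further distance question by reading at most two cells, so $W\le4t$. Apply Proposition VII.3 with $R=0$.

(b) Erdős and Rényi [ER63] showed that there are $O(d/\log d)$ sets of coordinates such that every binary vector is determined by its sums over these sets. The sum of $x$ over a set $S$ is determined by two distances: to the all-ones vector, and to the vector equal to $1$ exactly on $S$. Hence the distances to $O(d/\log d)$ fixed pivots determine any point. Compute them for all data points, and later for $q$. ∎

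Part (b) also shows that, when only distances are counted, a lower bound for larger pivot tables must restrict the inferences that the search may draw, as [VP09] does.

Finally, we consider the usual random instance of approximate search. The query is now a noisy copy of a data point.

**Theorem VIII.4.** *Fix $0<\eta<1$ and $\sigma,\beta\ge0$. Let $X$ be uniform, let $J$ be a uniform label, and draw $q$ with density $L_\eta(\cdot,x_J)$. Suppose a shallow index with $m\le n^{1+\sigma+o(1)}$ cells and $t\le n^{\beta+o(1)}$ reads outputs $J$ with probability bounded away from $0$. Then*
$$\sqrt\beta+\eta\sqrt\sigma\ge\sqrt{1-\eta^2}.$$
*Consequently, for fixed $b>1$ and $d=\omega(\log n)$, a shallow index with these resources that finds a $b$-approximate nearest neighbour with constant probability on every input satisfies*
$$b\sqrt\beta+(b-1)\sqrt\sigma\ge\sqrt{2b-1}.$$

*Proof.* The event $J\le n_0$ has probability $o(1)$. For $i>n_0$ we have $\mu_i=\mu$. By (4), the success probability is therefore
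$$o(1)+\frac1n\sum_{i>n_0}\mathrm E\Big[L_\eta(q,y)\,\mathbf 1\big[\text{the search on }(U,X^{i\leftarrow y})\text{ outputs }i\big]\Big].$$
Here $q$ and $y$ are uniform, independent of each other and of $(U,X)$.

By Lemma VII.5, at a further cost of $o(1)$ we may restrict to pairs $(U,X)$ for which every sensitivity is at most some $s=n^{o(1)}$. Fix such a pair and put
$$g_c=\frac1n\sum_{i>n_0}\mathbf 1_{B_{c,i}}.$$
Then $0\le g_c\le1$ and $\mathrm E_\mu g_c\le s/n$.

The two-function hypercontractive inequality [OD14, Chapter 10] states that for every $\alpha>0$,
$$\mathrm E\big[L_\eta(q,y)f(q)g(y)\big]\le\|f\|_{1+\alpha}\,\|g\|_{1+\eta^2/\alpha}.$$
By Lemma VII.2, the contribution of our pair $(U,X)$ is at most
$$\sum_c\mu(A_c)^{\frac1{1+\alpha}}\Big(\frac sn\Big)^{\frac\alpha{\alpha+\eta^2}}\le(t+1)^{\frac1{1+\alpha}}(m+n)^{\frac\alpha{1+\alpha}}\Big(\frac sn\Big)^{\frac\alpha{\alpha+\eta^2}}.$$
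Here we used Hölder's inequality and $\sum_c\mu(A_c)\le t+1$. The right side cannot tend to $0$, so
$$\beta+\alpha(1+\sigma)\ge\frac{\alpha(1+\alpha)}{\alpha+\eta^2},\qquad\text{that is,}\qquad(\beta+\alpha\sigma)\Big(1+\frac{\eta^2}\alpha\Big)\ge1-\eta^2.$$
The infimum of the last product over $\alpha>0$ is $(\sqrt\beta+\eta\sqrt\sigma)^2$.

For the consequence, take $\eta>1-1/b$. With probability $1-o(1)$ we have $\rho(q,x_J)=(1-\eta)/2+o(1)$, while every other point is at distance $1/2+o(1)$. So $x_J$ is the only admissible answer. Let $\eta$ decrease to $1-1/b$. ∎

### A. Conclusion

For shallow indexes on random Hamming data, the conjectured curse holds in an almost linear form, and it persists until the storage is exponential in $d$. From there on the optimal exponent is $\tau(R)$. It is attained by random pivots with precomputed nearest neighbours.

The closest earlier results are those of [PTW10] and [ALRW17]. Panigrahy, Talwar and Wieder used expansion of the domain to obtain strong trade-offs for dynamic structures of low contention. Andoni, Laarhoven, Razenshteyn and Waingarten attained the curve of Theorem VIII.4 and proved it optimal for data-independent lists of points. They also proved cell-probe bounds for one and two probes. The hypercontractive estimate in Theorem VIII.4 follows their approach, which goes back to [MNP07]. Lemmas VII.2 and VII.5 carry it over to static, data-dependent tables read adaptively.

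Other lower bounds concern data-dependent hashing [AR16], $k$-d trees [BD26], or particular models of graph traversal [Dal26, Lu26]. Ours assume nothing about the traversal. On the other hand, they are proved only for the cube, whereas the theorem of [VP09] covers a wide class of concentrated spaces.

The remaining case is that of constructions which are deep and also use at least of order $d/\log d$ distances per point. Proposition VII.3 applies to them as well. An index of polynomial size with a data-independent header, constant recall and $d^{O(1)}$ reads, for $d=n^{o(1)}$, would have to read cells of sensitivity $n^{1-o(1)}$. It is open whether such cells can help.
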